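# How Fast Can the Entropy Be Attenuated? A Sharp Threshold for Policy Selection in Bi-Level Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the lower level of a bi-level reinforcement learning (RL) problem has several optimal policies, the upper-level objective depends on which one is chosen. Zeng et al. (2026) choose the one of maximum entropy, and pursue it with a softmax actor-critic method whose entropy weight decays polynomially. We determine which policy such a method learns. Let $\kappa\in(0,1)$ be the decay exponent of the weight, measured against the cumulative step size. Once the reward settles, the policy iterates converge almost surely, and for a fixed positive reward we identify all limits that have positive probability. At a state with $m$ suboptimal actions, a proper subset of $i$ optimal actions can be the only survivors if and only if $\kappa>i/(i+m)$. The maximum-entropy policy is therefore guaranteed on all problems with action set $\mathcal A$ if and only if
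$$\kappa\le \frac1{|\mathcal A|-1}.$$
Above this threshold, the upper-level variable can converge to a non-stationary point of a smooth, strictly convex objective. For the schedule of Zeng et al., this happens from twelve actions on. We assume no Polyak–Łojasiewicz (PL) condition and no lower bound on action probabilities.

| | Policy update | Conclusion on the limit policy |
|---|---|---|
| Li et al. (2022) | Mirror descent, vanishing regularization | Uniform on the optimal actions |
| Müller and Cayci (2024) | Natural gradient flow | Generalized maximum entropy |
| Robertson et al. (2025) | Sampled softmax gradient, unregularized | Asymptotically optimal |
| Zeng et al. (2026) | Softmax actor-critic, vanishing regularization | Tracks maximum entropy, under PL and Hessian assumptions |
| **This work** | **Softmax actor-critic, vanishing regularization** | **Exact set of limits for each $\kappa\in(0,1)$** |

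*Table 1: Results on problems with several optimal policies.*

## 1 INTRODUCTION

In bi-level RL, an upper-level variable sets the reward of a Markov decision process (MDP) and is judged by the resulting optimal policy. That policy need not be unique, since two routes can be equally short and two answers equally correct. A selection rule is then part of the problem.

Zeng et al. (2026) select the optimal policy $\pi^\star$ of largest entropy, which they show to be the limit of the entropy-regularized optima. Their algorithm accordingly lets the entropy weight decay during training. Convergence of the optima does not imply that the iterates follow them. We ask: *how fast can the weight decay if the actor is still to learn $\pi^\star$, and what does it learn otherwise?*

Convex optimization suggests that any $\kappa<1$ should do, because a Tikhonov term with non-integrable weight selects the minimum-norm solution (Cominetti et al., 2008). This is wrong for softmax policies. The logit mass lost by suboptimal actions goes mostly to whichever optimal action is ahead. The entropy bonus helps a trailing action only when that action is sampled. The outcome of this competition depends on the number of suboptimal actions.

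**Main Contributions**

- We prove that the sampled policy iterates converge almost surely when the reward and its optimal actions settle. The limit maximizes entropy on a face of the optimal set, and the face obeys a counting condition (Theorem 1).
- For a fixed positive reward, every face that obeys the condition occurs with positive probability, from every initialization (Theorem 2). This gives the threshold $1/(|\mathcal A|-1)$.
- Failure need not be rare. Above the threshold, a temporary preference between tied actions is remembered forever, with probability tending to one as its duration grows (Theorem 3).
- The same threshold decides whether regular limits of the upper-level variable must be stationary (Theorem 4).

### 1.1 Related Work

The closest selection results concern other updates. Li et al. (2022) prove last-iterate policy convergence for mirror descent with diminishing regularization. Müller and Cayci (2024) identify the limit of the natural gradient flow. In these methods the change in a logit is not multiplied by the probability of the action. That factor causes our threshold.

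For plain softmax gradients, Agarwal et al. (2021) and Robertson et al. (2025) prove asymptotic optimality with exact and sampled gradients, respectively. Mei et al. (2020) and Lu et al. (2024) bound the value gap under decaying entropy. The rich-get-richer effect without regularization is described by Sinha et al. (2026) and drives a regret lower bound of Lattimore (2026). The sample-complexity results of Saxena et al. (2026) and Gaur et al. (2026) concern a regularized lower level. To our knowledge, no earlier work determines which decay rates overcome the rich-get-richer effect.

We borrow four tools. Conservation of the logit sum and the variable $e^{-\theta}$ appear in Lattimore (2026). Subtracting an auxiliary noise recursion follows Tsitsiklis (1994). Dividing the objective by the vanishing weight is familiar from Attouch and Czarnecki (2010). Lemma 5 is a discrete form of a limit-set argument of Benaïm (1999).

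## 2 FORMULATION

Consider a finite MDP with states $\mathcal S$, $n=|\mathcal A|\ge2$ actions, kernel $\mathcal P$, discount $\gamma\in(0,1)$, initial distribution $\rho$, and reward $r_x$ controlled by $x\in\mathbb R^d$. Let $d^\pi$ be the normalized discounted visitation distribution. For a given reward, define
$$\Delta(s,a)=V^\star(s)-Q^\star(s,a),\qquad \mathcal A_s^\star=\{a:\Delta(s,a)=0\},\qquad m_s=n-|\mathcal A^\star_s|.$$
A state is *tied* if $|\mathcal A_s^\star|\ge2$. A point $x$ is *regular* if all the sets $\mathcal A_s^\star$ are constant near $x$. Ties are allowed at regular points.

### 2.1 Entropy Maximization on a Face

The weighted entropy of a policy is
$$\mathcal H(\pi)=-\sum_{s,a}d^\pi(s)\pi(a\mid s)\log\pi(a\mid s).$$
A *pattern* is a family $I=(I_s)_s$ with $\emptyset\ne I_s\subseteq\mathcal A_s^\star$. Let $\pi^I$ maximize $\mathcal H$ among policies supported in $I$. It is unique and has support exactly $I$ (Lemma 1). The full pattern gives $\pi^\star$, and the objective of Zeng et al. (2026) is
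$$\Phi(x)=f(x,\pi^\star(x)).$$
Near a regular point $\pi^\star$ is constant, so there $\nabla\Phi(x)=\nabla_xf(x,\pi^\star)$.

## 3 THE ALGORITHM

We study Algorithm 1 of Zeng et al. (2026), with the independent sampling used in their analysis. It has a plain actor, with $\lambda_k=0$, and a penalized actor, with $\lambda_k=w_k$. Each holds a tabular policy $\pi_k=\operatorname{softmax}(\theta_k)$ and draws its own samples $s_k\sim d^{\pi_k}$, $a_k\sim\pi_k(\cdot\mid s_k)$, $s_k'\sim\mathcal P(\cdot\mid s_k,a_k)$. It then sets
$$\delta_k=r_{x_k}(s_k,a_k)-\tau_k\log\pi_k(a_k\mid s_k)+\gamma\hat V_k(s_k'),$$
$$\theta_{k+1}=\theta_k+\alpha_kg_k,\qquad g_k=\delta_k\nabla_\theta\log\pi_k(a_k\mid s_k)-\lambda_k\widetilde\nabla_\theta f(x_k,\pi_k,\xi_k),\tag{1}$$
$$\hat V_{k+1}=\Pi_{[0,B_V]}\big(\hat V_k+\beta_k(\delta_k-\hat V_k(s_k))\mathbf 1_{s_k}\big),\qquad B_V=\frac{1+\log n}{1-\gamma}.\tag{2}$$
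Statements about $\pi_k$ apply to either actor. When both appear, the penalized one is written $\pi_k^{\mathcal L}$ and its samples are barred. The upper-level update is
$$x_{k+1}=x_k-\zeta_k\Big(\widetilde\nabla_xf(x_k,\pi_k^{\mathcal L},\xi_k)+\frac{\nabla_xr_{x_k}(s_k,a_k)-\nabla_xr_{x_k}(\bar s_k,\bar a_k)}{w_k}\Big).\tag{3}$$
The schedule is $\alpha_k=\alpha_0(k+1)^{-c_\alpha}$, and likewise for $\beta_k,\zeta_k,w_k,\tau_k$. Put
$$t_k=1+\sum_{l<k}\alpha_l,\qquad \kappa=\frac{c_\tau}{1-c_\alpha},\qquad\text{so that }\tau_k\asymp t_k^{-\kappa}.$$

A heuristic explains the threshold. Suppose $i$ optimal actions lead and $m$ actions are suboptimal. The suboptimal probabilities decay like $1/t$. The logits sum to a constant, so each leading logit grows like $\frac m{m+i}\log t$. An optimal action with a stalled logit then has probability $t^{-m/(m+i)}$. The total push it receives from the entropy is about $\int t^{-\kappa-m/(m+i)}\log t\,dt$, which is finite exactly when $\kappa>i/(m+i)$.

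## 4 CONVERGENCE ANALYSIS

The following assumptions hold throughout.

**Assumption 1.** The distribution $\rho$ has full support. The reward lies in $[0,1]$ and is $C^1$ in $x$ with bounded gradient. The function $f$ is $C^1$, and its stochastic gradients in $x$ and $\pi$ are bounded and unbiased.

**Assumption 2.** The schedule has positive prefactors, $\tau_0\le1$, and
$$0<c_\tau<c_\alpha<1-c_\tau,\qquad c_\tau<c_w,\qquad c_w+\max\{c_\alpha,\tfrac12\}<c_\zeta\le1.$$

**Assumption 3.** We have $\hat V_0\in[0,B_V]^{\mathcal S}$, and one of the following holds:

1. The critic is exact, meaning that $\hat V_k$ is the regularized value $V_k:=V_{\tau_k}^{x_k,\pi_k}$.
2. The critic follows (2) with $2c_\tau<c_\beta<c_\alpha-c_\tau$.
3. There is one state, and the critic follows (2) with any step sizes.

Zeng et al. use $(c_\zeta,c_\alpha,c_w,c_\tau)=(\frac9{10},\frac12,\frac3{20},\frac1{20})$, which satisfies Assumption 2 with $\kappa=1/10$. Their choice $c_\beta=1/2$ is covered for one state. With more states we need a faster critic, such as $c_\beta=1/3$.

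Call a pattern $I$ *admissible* if, at every state,
$$I_s=\mathcal A_s^\star\qquad\text{or}\qquad \kappa>\frac{|I_s|}{|I_s|+m_s}.\tag{4}$$
Let $\mathcal E$ be the event that $r_{x_k}$ converges to some reward $r$ and eventually has the same optimal actions as $r$. It holds whenever $x_k$ converges to a regular point, and whenever the reward is eventually fixed.

**Theorem 1.** *Almost surely on $\mathcal E$, $\pi_k$ converges to $\pi^I$ for some pattern $I$ that is admissible for $r$.*

**Theorem 2.** *Let the reward be fixed and strictly positive. For every initialization and every admissible $I$, we have $\mathbb P(\pi_k\to\pi^I)>0$.*

Since $i/(i+m)$ is smallest at $i=1$, and a tied state has $m_s\le n-2$, the two theorems give the threshold.

**Corollary 1.** *For a fixed positive reward, $\pi_k\to\pi^\star$ almost surely if and only if $\kappa\le1/(m_s+1)$ at every tied state. This holds for all such MDPs with $n$ actions if and only if $\kappa\le1/(n-1)$.*

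Given the optimal action sets, the criterion does not involve the gaps, the kernel, the discount or the prefactors. The next result describes an upper level that favors one policy for a while and then restores a tie.

**Theorem 3.** *Let the reward $r'$ have a unique optimal policy $\pi'$, which is also optimal for $r$. Run the actor with $r'$ for $k<K$ and with $r$ afterwards. If $\kappa>1/(m_s+1)$ at every tied state of $r$, then*
$$\lim_{K\to\infty}\mathbb P(\pi_k\to\pi')=1.$$
*If $\kappa\le1/(m_s+1)$ at every tied state of $r$, then $\pi_k\to\pi^\star$ almost surely for every $K$.*

**Theorem 4.** *(a) Almost surely, if $x_k$ converges to a regular point $x_\infty$, then $\nabla_xf(x_\infty,\lim_k\pi_k^{\mathcal L})=0$. When $\kappa\le1/(n-1)$, this says $\nabla\Phi(x_\infty)=0$.*

*(b) When $\kappa>1/(n-1)$, there is a one-state problem with smooth, strictly convex $\Phi$ on which $\lim_k\mathbb E\|\nabla\Phi(x_k)\|^2>0$ from every initialization.*

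## 5 AN EXAMPLE

The problem in Theorem 4(b) has $x\in\mathbb R$, exact gradients of $f$, and
$$r=(1,1,\tfrac12,\dots,\tfrac12),\qquad f(x,\pi)=\sqrt{1+\big(x-\pi(1)+\pi(2)\big)^2},\qquad \Phi(x)=\sqrt{1+x^2}.\tag{5}$$
With one state, (1)–(3) coincide with Algorithm 1 of Zeng et al. (2026). Under their schedule, $x_k\to0$ almost surely if $n\le11$. If $n\ge12$, each of the limits $-1,0,1$ has positive probability.

This does not formally contradict their theorem. Their analysis assumes an invertible logit Hessian and uses a uniform lower bound on action probabilities. The Hessian of a tabular softmax objective is singular, because shifting all logits at a state changes nothing. The lower bound fails once a suboptimal action is eliminated.

## 6 CONCLUSION & FUTURE WORK

Attenuated entropy makes a softmax actor optimal over the whole range $0<\kappa<1$. It guarantees the intended selection only for $\kappa\le1/(|\mathcal A|-1)$, so on a large action space the weight must be almost constant.

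Our results are asymptotic. We do not prove that $x_k$ converges in general, or treat non-regular limits. Markovian sampling, a single-time-scale critic with several states, and the range $\kappa\ge1$ are also left open.

## A Notation, Identities, and Lemmas

Products of tables are entrywise. The history before the samples of iteration $k$ is $\mathcal F_k$, and $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_k]$. Constants in $c,C,O(\cdot),\asymp$ may depend on the problem, schedule and initialization. They are deterministic unless a sample path has been fixed. Each row of $g_k$ sums to zero, so we normalize $\sum_a\theta_k(s,a)=0$ unless stated otherwise.

Let $A^\pi$ be the unregularized advantage, and let $H^\pi(s)$ be the expected discounted sum of policy entropies from $s$. Define
$$B^\pi=-\log\pi+\gamma\mathcal PH^\pi-H^\pi,\qquad \varepsilon(\pi)=\sum_{s,a}d^\pi\pi\Delta=(1-\gamma)\rho^\top(V^\star-V^\pi).$$
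By the policy gradient theorem, the gradients with respect to the logits are
$$\nabla\varepsilon(\pi)=-d^\pi\pi A^\pi,\qquad\nabla\mathcal H(\pi)=d^\pi\pi B^\pi.\tag{6}$$
Both extend continuously to policies with zero entries. The logit Hessians of $\varepsilon$ and $\mathcal H$ are uniformly bounded (Mei et al., 2020, Lemmas 7 and 14).

The Bellman equations give
$$A^\pi=-\Delta+W-\gamma\mathcal PW,\qquad W=V^\star-V^\pi=(\mathrm{Id}-\gamma P^\pi)^{-1}\sum_a(\pi\Delta)(\cdot,a).$$
Since $d^\pi\ge(1-\gamma)\rho$, it follows that
$$A^\pi=-\Delta+O(\varepsilon(\pi)),\qquad\nabla\varepsilon(\pi)=M(\pi)[\pi\Delta].\tag{7}$$
Here $M(\pi)$ is a linear map, continuous in $\pi$ and independent of the reward. Where $\pi(a\mid s)=0$, we have $M(\pi)[q](s,a)=d^\pi(s)q(s,a)$.

For $y_k\ge1$, bounded $h_k>0$ and $q\ge0$, the mean value theorem gives
$$y_{k+1}-y_k\asymp h_ky_k^{-q}\quad\Longrightarrow\quad y_k^{1+q}\asymp y_{k_1}^{1+q}+\sum_{k_1\le l<k}h_l.\tag{8}$$
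A lower bound on the left alone gives the lower bound on the right.

The following lemmas are proved in Appendix D.

**Lemma 1.** *The maximizer $\pi^I$ is unique and has support $I$. It is the only policy with support $I$ at which $\nabla\mathcal H=0$.*

**Lemma 2.** *On every sample path, $\log(1/\pi_k(a\mid s))\le C\log(k+2)$. Hence $\tau_kB^{\pi_k}\to0$ uniformly, and*
$$0\le\delta_k\le C,\qquad\|g_k\|\le C,\qquad\mathbb E_k\,g_k(s,a)^2\le C\pi_k(a\mid s).$$

Write $\operatorname{sp}(y)=\max y-\min y$.

**Lemma 3.** *There are deterministic numbers $\bar e_l=o(\tau_l)$ and indices $k'\ge k$ with $t_{k'}-t_k\to0$ such that, uniformly over histories as $k\to\infty$,*
$$\mathbb P\big(\operatorname{sp}(\hat V_l-V_l)\le\bar e_l\ \text{ for all }l\ge k'\mid\mathcal F_k\big)\to1.$$
*In particular, $\operatorname{sp}(\hat V_l-V_l)=o(\tau_l)$ almost surely.*

**Lemma 4.** *Let $\nu_k=\sqrt{\alpha_k\tau_k}$. For large $k_1$, define*
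$$\chi_{k_1}=0,\qquad\chi_{k+1}=(1-\alpha_k\nu_k\pi_k)\chi_k+\alpha_k(g_k-\mathbb E_kg_k).$$
*Then $\chi_k$ converges almost surely. For each $\eta>0$, $\mathbb P(\sup_k\|\chi_k\|>\eta\mid\mathcal F_{k_1})\to0$ uniformly as $k_1\to\infty$. The sequence $\vartheta_k=\theta_k-\chi_k$ satisfies*
$$\vartheta_{k+1}-\vartheta_k=\alpha_kd^{\pi_k}\pi_k\big(A_k+\tau_kB^{\pi_k}+e_k\big),\tag{9}$$
*where $A_k$ is the advantage of $\pi_k$ under $r_{x_k}$, and*
$$\|e_k\|\le C\big(\operatorname{sp}(\hat V_k-V_k)+w_k+\nu_k\|\chi_k\|\big).$$

The error in (9) is multiplied by $\pi_k$. This is what lets us follow actions of vanishing probability.

**Lemma 5.** *Let $z_k$ be a bounded Euclidean sequence with $\|z_{k+1}-z_k\|=O(h_k)$, where $0<h_k\to0$ and $\sum h_k=\infty$. Let $L$ and $D\ge0$ be continuous, with*
$$L(z_{k+1})-L(z_k)=h_k\big(D(z_k)+o(1)\big).$$
*If $L$ takes finitely many values on the limit points at which $D=0$, then $D=0$ at every limit point.*

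We also use the fact that a bounded sequence with vanishing increments and finitely many limit points converges.

## B Proof of Theorems

Theorems 2 and 3 rest on two propositions, proved in Appendix C. For a pattern $I$, a neighborhood $U$ of $\pi^I$ and $\Lambda\ge1$, consider the condition
$$\pi_{k_0}\in U,\qquad\Lambda^{-1}\le t_{k_0}\pi_{k_0}(a\mid s)\le\Lambda\quad\text{for all }s\text{ and }a\notin I_s.\tag{10}$$

**Proposition 1.** *Let the reward equal a fixed $r$ from time $k_0$ on, and let $I$ be admissible. There is a neighborhood $U$ such that, for every $\Lambda$, $\mathbb P(\pi_k\to\pi^I\mid\mathcal F_{k_0})\to1$ as $k_0\to\infty$, uniformly over histories satisfying (10).*

**Proposition 2.** *Let the reward be fixed and positive. For every $I$ and $U$ there is a $\Lambda$ such that (10) has positive probability for all large $k_0$.*

### B.1 Proof of Theorem 1

Fix a path in $\mathcal E$ on which $\chi_k\to\chi_\infty$ and $\operatorname{sp}(\hat V_k-V_k)=o(\tau_k)$. Then $e_k=o(\tau_k)$. The symbols $\Delta$, $A^\pi$ and $\varepsilon$ refer to the limit reward.

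Set $\bar\theta_k=\vartheta_k+\chi_\infty$ and $\bar\pi_k=\operatorname{softmax}(\bar\theta_k)$. The increments of $\bar\theta_k$ are given by (9). Also $\bar\theta_k-\theta_k\to0$, so $\bar\pi_k/\pi_k\to1$ entrywise.

**Step 1: The values converge.** By (6), (9) and Lemma 2,
$$\bar\theta_{k+1}-\bar\theta_k=-\alpha_k\big(\nabla\varepsilon(\bar\pi_k)+o(1)\big).$$
If $\nabla\varepsilon(\pi)=0$, every action used by $\pi$ has zero advantage. Then $V^\pi$ is the value of a deterministic policy, and there are finitely many such values.

Lemma 5 therefore applies with $z_k=\bar\pi_k$, $h_k=\alpha_k$, $L=-\varepsilon$ and $D=\|\nabla\varepsilon\|^2$. So $V^{\bar\pi_k}$ has finitely many limit points and converges. Thus $A_k\to A^\infty$, the advantage of any limit policy.

**Step 2: The limit value is optimal.** Fix $s$ and define
$$u_k(a)=e^{-\bar\theta_k(s,a)},\qquad Z_k=\sum_ae^{\theta_k(s,a)}\ge1,\qquad S_k=\sum_{l<k}\frac{\alpha_ld^{\pi_l}(s)}{Z_l}.$$
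Then $\prod_au_k(a)\to1$ and $u_k(a)\pi_k(a\mid s)Z_k\to1$. Exponentiating (9) gives
$$u_{k+1}(a)-u_k(a)=-(1+o(1))\,(A_k+\tau_kB^{\pi_k}+e_k)(s,a)\,(S_{k+1}-S_k).\tag{11}$$

If $S_k$ were bounded, each $u_k(a)$ would have a finite limit. The limits would be positive, since their product is one. Then $Z_k$ would be bounded, forcing $S_k\to\infty$. So $S_k\to\infty$.

Now (11) gives $u_k(a)/S_k\to-A^\infty(s,a)$. Positivity of $u_k$ implies $A^\infty\le0$. Hence every limit policy is optimal, $A^\infty=-\Delta$, and
$$u_k(a)\sim\Delta(s,a)S_k\qquad(a\notin\mathcal A_s^\star).\tag{12}$$

**Step 3: The policy converges.** Put $h_k=\alpha_k\tau_k$, $q_k=\bar\pi_k\Delta/\tau_k$ and $z_k=(\bar\pi_k,q_k)$. Define
$$L(\pi,q)=\mathcal H(\pi)-\sum_{s,a}d^\pi q,\qquad G(\pi,q)=\nabla\mathcal H(\pi)-M(\pi)[q].$$
Let $v_k=\varepsilon(\bar\pi_k)/\tau_k\asymp\|q_k\|$. On $\mathcal E$, the gaps of $r_{x_k}$ are $(1+o(1))\Delta$ entrywise. So (7) and (9) give
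$$\bar\theta_{k+1}-\bar\theta_k=h_k\big(G(z_k)+o(1+v_k)\big).$$
By Step 2 and Lemma 2, the suboptimal entries of $G(z_k)$ equal $-(1+o(1))d^{\bar\pi_k}q_k$. Hence, for large $k$,
$$cv_k\le\|G(z_k)\|\le C(1+v_k).$$

The function $\mathcal H-\varepsilon/\tau_k$ has gradient $G(z_k)$ at $\bar\theta_k$ and Hessian $O(1/\tau_k)$. Its Taylor remainder over one step is $O(\alpha_kh_k(1+v_k)^2)$. Replacing $\tau_k$ by $\tau_{k+1}$ costs $O(v_k/k)=o(h_kv_k)$, because $c_\alpha+c_\tau<1$. Therefore
$$L(z_{k+1})-L(z_k)=h_k\big(\|G(z_k)\|^2+o((1+v_k)^2)\big).$$
For large $k$, $L$ increases when $v_k\ge1$, and $L(z_{k+1})\ge-2$ when $v_k<1$. Thus $L(z_k)$ is bounded below and $v_k$ is bounded. It follows that $\|z_{k+1}-z_k\|=O(h_k)$.

Let $(\pi,q)$ be a limit point with $G(\pi,q)=0$. The policy $\pi$ is optimal, so the suboptimal entries of $G$ are $-d^\pi q$. The other entries of $q$ vanish by definition. Hence $q=0$ and $\nabla\mathcal H(\pi)=0$, and Lemma 1 gives $\pi=\pi^I$ for some pattern.

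There are finitely many such points. By Lemma 5 with $D=\|G\|^2$, there are no other limit points. So, for a single pattern $I$,
$$\pi_k\to\pi^I,\qquad\varepsilon(\pi_k)=o(\tau_k).$$

**Step 4: The pattern is admissible.** Suppose $I_s\ne\mathcal A_s^\star$, and write $i=|I_s|$ and $m=m_s$. For $b\in\mathcal A_s^\star\setminus I_s$, (7) gives $A_k(s,b)=o(\tau_k)$, while $B^{\pi_k}(s,b)\to\infty$. By (11), eventually
$$u_{k+1}(b)-u_k(b)\le-\tau_k(S_{k+1}-S_k).$$
So $u_k(b)$ is bounded and $\sum_k\tau_k(S_{k+1}-S_k)<\infty$. Kronecker's lemma yields $\tau_kS_k\to0$.

For $a\in I_s$ we have $u_k(a)\asymp1/Z_k$. With (12), the relation $\prod_au_k(a)\to1$ gives $Z_k^i\le CS_k^m$. Hence
$$S_{k+1}-S_k\ge c\alpha_kS_k^{-m/i},$$
and (8) gives $S_k\ge ct_k^{i/(i+m)}$. Since $\tau_kS_k\to0$, we conclude that $\kappa>i/(i+m)$. ∎

We record two by-products. For suboptimal $a$, (12) gives $\alpha_k\pi_k(a\mid s)\asymp(S_{k+1}-S_k)/S_k$. Since $S_k\le t_k$ and $S_{k+1}/S_k\to1$,
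$$\sum_{l\le k}\alpha_l\varepsilon(\pi_l)=O(\log k).\tag{13}$$
If $I_s=\mathcal A_s^\star$, then $Z_k^i\asymp S_k^m$, and (8) gives
$$\pi_k(a\mid s)\asymp\frac1{Z_kS_k}\asymp\frac1{t_k}\qquad(a\notin\mathcal A_s^\star).\tag{14}$$

### B.2 Proof of Theorems 2 and 3

For Theorem 2, take $U$ from Proposition 1, then $\Lambda$ from Proposition 2, and then $k_0$ large.

For Theorem 3, note that $\pi_K$ is also the $K$-th iterate of a run that uses $r'$ forever. For that run, Theorem 1 and (14) show that almost surely $\pi_K\to\pi'$ and $t_K\pi_K(a\mid s)\asymp1$ off the support of $\pi'$.

Given $\eta>0$, we can thus choose $\Lambda$ so that (10), for this support and $k_0=K$, has probability at least $1-\eta$ for all large $K$. Under the first hypothesis the support is admissible for $r$, and Proposition 1 applies. Under the second, only the full pattern is admissible, and Theorem 1 applies. ∎

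### B.3 Proof of Theorem 4

(a) Near $x_\infty$, every policy satisfies
$$\sum d^\pi\pi r_x=\sum d^{\pi^\star}\pi^\star r_x-\sum d^\pi\pi\Delta_x.$$
The gap $\Delta_x$ is minus the advantage of the fixed policy $\pi^\star$. It is linear in $r_x$ and vanishes on the optimal actions. Differentiating in $x$ shows that the numerator in (3) has conditional mean $O(\varepsilon(\pi_k)+\varepsilon(\pi_k^{\mathcal L}))$.

The ratio $\zeta_k/(w_k\alpha_k)$ decays polynomially. Summing (13) over dyadic blocks shows that this mean contributes an absolutely convergent series to (3). The martingale part of (3) converges almost surely, because $\sum\zeta_k^2/w_k^2<\infty$.

Since $x_k$ converges, so does $\sum\zeta_k\nabla_xf(x_k,\pi_k^{\mathcal L})$. The gradients converge by Theorem 1, and $\sum\zeta_k=\infty$, so their limit is zero. If $\kappa\le1/(n-1)$, only the full pattern is admissible.

(b) In problem (5), let $b_k=\pi_k^{\mathcal L}(1)-\pi_k^{\mathcal L}(2)$. By Theorems 1 and 2, $b_k\to b\in\{-1,0,1\}$, and each value has positive probability. Update (3) reads
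$$x_{k+1}=x_k-\zeta_k\frac{x_k-b_k}{\sqrt{1+(x_k-b_k)^2}}.$$
Outside any neighborhood of $b$, late steps move toward $b$ by at least $c\zeta_k$. Since $\zeta_k\to0$ and $\sum\zeta_k=\infty$, we get $x_k\to b$. By bounded convergence, $\mathbb E|\Phi'(x_k)|^2\to\frac12\mathbb P(b\ne0)>0$. ∎

## C Proof of Propositions

### C.1 Proof of Proposition 1

For a policy $p$ supported in $I$, put $F(p)=\mathcal H(\pi^I)-\mathcal H(p)$. By Lemma 1, we can choose $\varrho>0$ so that on $\{F\le2\varrho\}$ all actions of $I$ have probability bounded below. By compactness, $\|\nabla\mathcal H\|\ge c_0>0$ on $\{\varrho\le F\le2\varrho\}$. Choose $U$ so that its policies, conditioned on $I$, have $F<\varrho/2$.

Let $k_1=k_0'$ be the index from Lemma 3, and put $T=t_{k_1}$. The logits move by $o(1)$ between $k_0$ and $k_1$. Shift each row of logits so that $\theta_{k_1}=\log\pi_{k_1}$, which does not affect the algorithm. Start Lemma 4 at $k_1$.

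Fix a small $\eta\le1/(2n)$. With conditional probability tending to one, $\|\chi_k\|\le\eta$ and $\|e_k\|\le\eta\tau_k$ for all $k\ge k_1$. We work on this event.

Let $p_k$ be the softmax of $\vartheta_k$ restricted to $I$. For large $T$, we prove the following for all $k\ge k_1$ by induction:

- **(H1)** $F(p_k)\le2\varrho$.
- **(H2)** $|\vartheta_k(s,b)-\vartheta_{k_1}(s,b)|\le1$ for $b\in\mathcal A_s^\star\setminus I_s$.
- **(H3)** $\varepsilon(\pi_k)\le\eta\tau_k$, and $\pi_k(a\mid s)\le\eta$ for $a\notin I_s$.

They hold at $k_1$ by (10), since $\kappa<1$. Suppose they hold up to $k$.

**Size of the small probabilities.** Fix $s$, and let $i=|I_s|$ and $m=m_s$. For $k_1\le l\le k$, define
$$u_l(a)=e^{-\vartheta_l(s,a)},\qquad Z_l=\sum_ae^{\theta_l(s,a)},\qquad y_l=1+\frac1T\sum_{k_1\le j<l}\frac{\alpha_j}{Z_j}.$$
The constants below do not depend on $k$ or $T$. We have $u_l(a)\pi_l(a\mid s)\asymp1/Z_l$, and there are three kinds of action.

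- For $a\in I_s$, (H1) and (H3) give $u_l(a)\asymp1/Z_l$.
- For $b\in\mathcal A_s^\star\setminus I_s$, (H2) gives $u_l(b)\asymp T$.
- For suboptimal $a$, the bracket in (9) is $-\Delta(s,a)+o(1)$. So $u_{l+1}(a)-u_l(a)\asymp\alpha_l/Z_l$, and $u_l(a)\asymp Ty_l$.

Conservation of the logit sum gives $\prod_au_l(a)\asymp T^{n-i}$. Hence $Z_l^i\asymp y_l^m$, and (8) gives $y_l^{1+m/i}\asymp t_l/T$. For suboptimal $a$ and for $b\in\mathcal A_s^\star\setminus I_s$, we obtain
$$\pi_l(a\mid s)\asymp\frac1{t_l},\qquad\pi_l(b\mid s)\asymp\frac1T\Big(\frac{t_l}T\Big)^{-m/(m+i)}.\tag{15}$$

**(H3) at $k+1$.** This follows from (15) for large $T$, because one step changes each probability by a bounded factor.

**(H2) at $k+1$.** At $(s,b)$, the bracket in (9) is $O(\tau_l\log t_l)$ by (H3) and Lemma 2. Admissibility gives $\kappa+m/(m+i)>1$. Thus
$$|\vartheta_{k+1}(s,b)-\vartheta_{k_1}(s,b)|\le\frac CT\int_T^\infty t^{-\kappa}\Big(\frac tT\Big)^{-m/(m+i)}\log t\,dt\le CT^{-\kappa}\log T\le1.$$

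**(H1) at $k+1$.** We have $\|\pi_k-p_k\|\le C\eta$, and $|A_k|\le C\eta\tau_k$ on $I$. The map $\nabla\mathcal H$ is uniformly continuous. For $\eta$ small enough, (9) restricted to $I$ therefore reads
$$\vartheta_{k+1}-\vartheta_k=\alpha_k\tau_k\big(\nabla\mathcal H(p_k)+e_k'\big),\qquad\|e_k'\|\le c_0/2.$$
If $F(p_k)\ge\varrho$, Taylor's formula shows that $F$ decreases. Otherwise $F(p_{k+1})\le\varrho+C\alpha_k\tau_k\le2\varrho$.

This completes the induction. Probabilities on $I$ stay bounded below. The others vanish by (15), since (4) forces $m\ge1$ whenever $I_s\ne\mathcal A_s^\star$. By Theorem 1, the limit is $\pi^I$. ∎

### C.2 Proof of Proposition 2

Consider the following rule for the first $k_0$ samples. The states $s_k$ run through $\mathcal S$ cyclically, and $a_k$ minimizes
$$\phi_k(a)=\theta_k(s_k,a)-\log\pi^I(a\mid s_k)$$
over $I_{s_k}$. The samples follow this rule with positive probability. We show that (10) then holds for large $k_0$.

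Fix $s$, and let $k$ and $k^+=k+|\mathcal S|$ be consecutive visits to it. We have $c\le\delta_k\le C$, because $r>0$. By (1),
$$\theta_{k^+}(s,a)-\theta_k(s,a)=\alpha_k\delta_k\big(\mathbf 1\{a=a_k\}-\pi_k(a\mid s)\big)+O\big(\alpha_kw_k\pi_k(a\mid s)\big).\tag{16}$$

**Actions in $I_s$.** Let $\bar\phi$, $\phi_{\min}$ and $R$ be the mean, minimum and range of $\phi_k$ on $I_s$. Put
$$Y_k=\sum_{a\in I_s}(\phi_k(a)-\bar\phi)^2\asymp R^2,\qquad\sigma=\pi_k(I_s\mid s).$$
Then
$$\sum_{a\in I_s}(\phi_k(a)-\bar\phi)\big(\mathbf 1\{a=a_k\}-\pi_k(a\mid s)\big)=-(1-\sigma)(\bar\phi-\phi_{\min})-\sum_{a\in I_s}\pi_k(a\mid s)(\phi_k(a)-\phi_{\min}).$$
This is at most $-cR$. Indeed, $\bar\phi-\phi_{\min}\ge R/n$, and a maximizer $a$ of $\phi_k$ has $\pi_k(a\mid s)\ge\sigma\pi^I(a\mid s)$. So, for large $k$,
$$Y_{k^+}\le Y_k-c\alpha_k\sqrt{Y_k}+C\alpha_k^2.$$
Since $\alpha_k\to0$ and $\sum\alpha_k=\infty$, $Y_k\to0$ uniformly over paths that follow the rule. Thus the policy conditioned on $I$ tends to $\pi^I$.

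**The other actions.** Let $u_k(a)=e^{-\theta_k(s,a)}$, $Z_k=\sum_a1/u_k(a)$ and $y_k=1+\sum_l\alpha_l/Z_l$, where $l$ runs over earlier visits to $s$. For $a\notin I_s$ and large $k$, (16) gives $u_{k^+}(a)-u_k(a)\asymp\alpha_k/Z_k$. So $u_k(a)\asymp y_k$.

The $i=|I_s|$ values of $u_k$ on $I_s$ are mutually comparable, and $\prod_au_k(a)=1$. Hence $Z_k\asymp y_k^{(n-i)/i}$. By (8), $y_k^{n/i}\asymp t_k$, and so
$$\pi_k(a\mid s)\asymp\frac1{Z_ky_k}\asymp\frac1{t_k}\qquad(a\notin I_s).$$
Between visits the logits change by $o(1)$, so (10) follows. ∎

## D Proof of Supporting Results

### D.1 Proof of Lemma 1

Let $H^I$ be the fixed point of the $\gamma$-contraction
$$H\mapsto\Big(\log\sum_{a\in I_s}e^{\gamma(\mathcal PH)(s,a)}\Big)_s,$$
and set $\pi^I=\exp(\gamma\mathcal PH^I-H^I)$ on $I$. For $p$ supported in $I$, telescoping gives
$$(1-\gamma)\rho^\top H^I-\mathcal H(p)=\sum_sd^p(s)\,\mathrm{KL}\big(p(\cdot\mid s)\,\|\,\pi^I(\cdot\mid s)\big).$$
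So $\pi^I$ is the unique maximizer. For $\pi$ with support $I$, $\nabla\mathcal H(\pi)=0$ means $B^\pi=0$ on $I$. This holds exactly when $H^\pi$ is the fixed point and $\pi=\pi^I$. ∎

### D.2 Proof of Lemma 2

Let $\Theta_k=\max\{1,\max_{s,a}(-\theta_k(s,a))\}$. Since rows sum to zero,
$$\pi_k\le e^{\theta_k},\qquad\log(1/\pi_k)\le n\Theta_k+\log n.$$
Hence $0\le\delta_k\le C\Theta_k$. The chain rule gives $|\widetilde\nabla_\theta f|\le C\pi_k$ entrywise, so $g_k\ge-C_1\Theta_k\pi_k$. Writing $y=-\theta_k(s,a)$,
$$-\theta_{k+1}(s,a)\le y+C_1\alpha_k\Theta_k\min\{1,e^{-y}\}.$$
This bounds $\Theta_k$ deterministically over any finite horizon.

Suppose now that $C_1\alpha_k\le1/2$. The right side is at most $\Theta_k$ if $y\le\Theta_k/2$, and at most $\Theta_k+C\alpha_ke^{-\Theta_k/3}$ otherwise. Therefore $e^{\Theta_{k+1}/3}\le e^{\Theta_k/3}+C\alpha_k$, and $\Theta_k\le3\log t_k+C$. The other claims follow from (1) and $\tau_k\log k\to0$. ∎

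### D.3 Proof of Lemma 3

In cases 1 and 3 of Assumption 3 the span is zero. In case 2, put $y_l=\hat V_l-V_l$. The value $V_l$ lies in $[0,B_V]^{\mathcal S}$ and is Lipschitz in $(\theta,x,\tau)$, so $\|V_{l+1}-V_l\|\le C\alpha_l$. (In Theorem 3 we use this only after the reward has switched.)

The update direction in (2) is bounded and has conditional mean $D(\gamma P^{\pi_l}-\mathrm{Id})y_l$, where $D=\operatorname{diag}(d^{\pi_l})$. The inequality $\gamma\sum_sd^\pi(s)P^\pi(s'\mid s)\le d^\pi(s')$ and Jensen's inequality give $\|P^{\pi_l}y\|_D\le\gamma^{-1/2}\|y\|_D$. Hence
$$\langle y,D(\gamma P^{\pi_l}-\mathrm{Id})y\rangle\le-c\|y\|^2.$$

Let $\sigma_l=\sqrt{\beta_l}+\alpha_l/\beta_l$. The projection is non-expansive. For any integer $p\ge2$ and large $l$, Taylor's formula and Young's inequality give
$$\begin{aligned}\mathbb E_l\|y_{l+1}\|^{2p}&\le(1-c\beta_l)\|y_l\|^{2p}+C\big(\alpha_l\|y_l\|^{2p-1}+\beta_l^2\|y_l\|^{2p-2}+\beta_l^{2p}\big)\\&\le(1-c\beta_l/2)\|y_l\|^{2p}+C\beta_l\sigma_l^{2p}.\end{aligned}$$
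Since $\sigma_l^{2p}-\sigma_{l+1}^{2p}=o(\beta_l\sigma_l^{2p})$, unrolling yields
$$\mathbb E_k\|y_l\|^{2p}\le C\exp\Big(-c\sum_{k\le j<l}\beta_j\Big)+C\sigma_l^{2p}.$$
Take $k'=k+\lceil\beta_k^{-1}\log^2k\rceil$. Then $t_{k'}-t_k\to0$, and the right side is at most $C\sigma_l^{2p}$ for $l\ge k'$.

The ratio $\sigma_l/\tau_l$ decays polynomially. Set $\bar e_l=\sqrt{\sigma_l\tau_l}$ and choose $p$ with $\sum_l(\sigma_l/\tau_l)^p<\infty$. Markov's inequality and a union bound finish the proof. ∎

### D.4 Proof of Lemma 4

Taking the expectation in (1) gives
$$\mathbb E_kg_k=d^{\pi_k}\pi_k\big(A_k+\tau_kB^{\pi_k}+O(\operatorname{sp}(\hat V_k-V_k)+w_k)\big).$$
Also $\vartheta_{k+1}-\vartheta_k=\alpha_k\mathbb E_kg_k+\alpha_k\nu_k\pi_k\chi_k$. This proves (9).

Now fix one entry. Put $\mu_k=\alpha_k\nu_k\pi_k\le1$ and $\omega_k=\sqrt{\alpha_k/\tau_k}$, so that $\alpha_k^2\pi_k=\mu_k\omega_k$. The binomial formula, Lemma 2 and Young's inequality give
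$$\mathbb E_k\chi_{k+1}^{2p}\le(1-\mu_k)\chi_k^{2p}+C\mu_k\omega_k\chi_k^{2p-2}+C\alpha_k^{2p}\le\chi_k^{2p}+b_k,\qquad b_k=C(\omega_k^p+\alpha_k^{2p}).$$
Since $c_\tau<c_\alpha$, the sequence $b_k$ is summable for large $p$. Then $\chi_k^{2p}+\sum_{l\ge k}b_l$ is a nonnegative supermartingale, so $|\chi_k|$ converges almost surely. The increments of $\chi_k$ vanish, so $\chi_k$ converges too. Finally, the maximal inequality gives
$$\mathbb P\big(\sup_k|\chi_k|>\eta\mid\mathcal F_{k_1}\big)\le\eta^{-2p}\sum_{l\ge k_1}b_l.\qquad∎$$

### D.5 Proof of Lemma 5

Suppose $\liminf L(z_k)<\limsup L(z_k)$. Choose a nondegenerate closed interval strictly between them that avoids the finitely many exceptional values. By compactness, $D(z_k)\ge c>0$ for all large $k$ with $L(z_k)$ in this interval, so $L$ increases at those steps. The increments of $L(z_k)$ vanish, so eventually it cannot cross the interval downward. This is a contradiction, and $L(z_k)$ converges.

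Now suppose $D(z)>0$ at a limit point $z$. After each sufficiently close approach to $z$, the sequence stays in a ball on which $D\ge D(z)/2$ until $\sum h_k$ has grown by a fixed amount. Each late approach therefore raises $L$ by a fixed amount, which contradicts its convergence. ∎
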